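# Nonparametric Estimation of Total Correlation under Total Positivity: Root-$n$ Accuracy up to Dimension Six

Claude

*Autonomous unpublished manuscript*

## Abstract

The partitioned sample-spacing (PSS) estimator treats the coordinates as independent inside each cell of a grid. We ask how much dependence this discards when the data are positively dependent but not smooth, and whether the discarded part can be recovered. We consider totally positive (MTP$_2$) distributions whose copula density is bounded above and below. With $\ell$ well-chosen intervals per axis, the discarded total correlation has worst-case order $\ell^{-3}$. We then show that total correlation can be estimated at rate $n^{-1/2}$ if and only if $d\le6$. In these dimensions a rank-based estimator matches an oracle that knows the density, for arbitrary marginals. For $d\ge7$ the minimax rate is
$$n^{-(6d+15)/((d+2)(d+6))}$$
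up to logarithmic factors. The same conclusions hold for mutual information.

## 1 Introduction

Total correlation is the part of a joint entropy that univariate methods cannot see. The PSS estimator of Ho, Park and Oh (2025) cuts each axis into $\ell$ intervals and multiplies univariate spacing estimates within each cell, so it ignores all dependence inside the cells. Its authors nevertheless report good accuracy on positively correlated data with skewed marginals. This suggests a question. Does positive dependence alone limit what the cells hide, and can the hidden part be estimated?

Existing rates for information functionals rest mainly on smoothness. For Hölder densities of order $s$, root-$n$ estimation requires $s\ge d/4$ (Birgé and Massart, 1995), so a Lipschitz condition cannot go beyond $d=4$. Smoothness also underlies efficient nearest-neighbor estimation (Berrett et al., 2019), the minimax rates of Han et al. (2020), and recent guarantees for transport-map estimators (Li, 2026). Singh and Póczos (2017) obtain the parametric rate for arbitrary continuous marginals, but assume a Gaussian copula.

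A separate literature treats total positivity as a shape constraint. Hütter et al. (2020a,b) determine minimax rates for supermodular matrices and for bivariate MTP$_2$ distributions. They estimate the whole distribution. We know of no earlier minimax rate for an information functional over a nonparametric MTP$_2$ class.

This paper determines the rate in every dimension. The class we study contains discontinuous copula densities, yet it allows root-$n$ estimation in two more dimensions than a Lipschitz class. Above dimension six, the exponent arises from two scales: the scale at which strong local dependence can be located, and a finer scale at which it can be measured.

## 2 Preliminary

### 2.1 Partitioned Sample-Spacing

Let $X_1,\dots,X_n$ be i.i.d. from a law $P$ on $\mathbb R^d$, $d\ge2$, with marginals $P_j$. Put
$$r=\frac{dP}{d(P_1\otimes\cdots\otimes P_d)},\qquad \mathrm{TC}(P)=\mathbb E\log r(X).$$
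An *$\ell$-grid* $\mathcal G$ is a product of partitions of the axes into at most $\ell$ intervals. For a fixed grid, PSS estimates the law $P_{\mathcal G}$ obtained by replacing each conditional law $P(\cdot\mid Q)$, $Q\in\mathcal G$, by the product of its marginals. Its population entropy bias is therefore
$$W(P,\mathcal G)=D_{KL}(P\,\|\,P_{\mathcal G})=\sum_{Q\in\mathcal G}P(Q)\,\mathrm{TC}\big(P(\cdot\mid Q)\big).$$

### 2.2 Totally Positive Distributions

A positive function is MTP$_2$ if its logarithm $\psi$ is supermodular, that is, $\psi(x\vee y)+\psi(x\wedge y)\ge\psi(x)+\psi(y)$. For $B>1$, let $\mathcal P_d(B)$ be the set of laws for which $r$ has an MTP$_2$ version with $1/B\le r\le B$. The marginals are unrestricted.

**Reduction to the copula.** Let $F_j$ be the marginal distribution functions. We may write $X=(F_1^{-1}(U_1),\dots,F_d^{-1}(U_d))$, where $U$ has the MTP$_2$ density $c(u)=r(F_1^{-1}(u_1),\dots,F_d^{-1}(u_d))$ on $(0,1)^d$. Then $U$ has uniform marginals and $c(U)=r(X)$. The ranks of the $U$-sample are those of the $X$-sample with ties broken at random.

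**Four functions theorem.** If nonnegative functions satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then $\int f_1\int f_2\le\int f_3\int f_4$ for every $\sigma$-finite product measure (Karlin and Rinott, 1980). Consequently MTP$_2$ is preserved by marginalization and by averaging over the cells of a grid.

**Notation.** We write $\lesssim$ for inequality up to a constant depending on $d$ and $B$. The symbol $\lessapprox$ also allows a fixed power of $\log n$. The sample size is assumed large, and
$$\beta_d=\frac{6d+15}{(d+2)(d+6)}.$$
Thus $\beta_6=17/32>1/2>19/39=\beta_7$.

## 3 Within-Cell Dependence

Let $\psi$ be supermodular on a product $\mathcal X$ of subsets of $\mathbb R$, with $|\psi|\le b$. Write $(t,y)$ for the point with $j$th coordinate $t$ and remaining coordinates $y$. For a box $Q=\prod_jQ_j$ and an interval $I\subset Q_j$, define
$$\nu_j^Q(I)=\sup\big\{\psi(t,y')-\psi(s,y')-\psi(t,y)+\psi(s,y):\ s\le t\text{ in }I,\ y\le y'\text{ in }Q_{-j}\big\}.$$
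Put $\nu_j=\nu_j^{\mathcal X}$ and $\Gamma(Q)=\sum_j\nu_j^Q(Q_j)$. The number $\Gamma(Q)$ measures the largest log odds ratios inside $Q$.

**Lemma 1.**

(a) For disjoint intervals $I\subset Q_j$, we have $\sum_I\nu_j^Q(I)\le\nu_j^Q(Q_j)\le4b$.

(b) For every $\ell$-grid, $\sum_Q\Gamma(Q)\le4bd^2\ell^{d-2}$.

(c) On $Q$, the function $\psi$ is uniformly within $\Gamma(Q)$ of a sum of univariate functions.

(d) Suppose that $\int e^{\psi(t,y)}\pi(dy)$ is constant in $t$ for some probability measure $\pi$. Then $|\psi(t,y)-\psi(s,y)|\le\nu_j(I)$ for all $s,t\in I$ and all $y$.

Appendix A contains the proof. Controlling a supermodular function by one-dimensional measures is a Sklar-type device; compare Burchard and Hajaiej (2006, Lemma 5.2). It gives the order of the PSS bias.

**Theorem 2 (Bias of within-cell independence).**

(a) If $P\in\mathcal P_d(B)$ has continuous marginal distribution functions, then for every $\ell$ some $\ell$-grid satisfies $W(P,\mathcal G)\lesssim\ell^{-3}$.

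(b) There is such a $P$ for which every $\ell$-grid satisfies $W(P,\mathcal G)\gtrsim\ell^{-3}$.

The proof is in Appendix B. For $d=2$, the exponent $3$ already appears in the low-rank approximation of supermodular matrices (Hütter et al., 2020a, Proposition 6).

Ho et al. require $\ell^d=o(n)$. Under that condition, the worst-case bias can be made $o(n^{-1/2})$ exactly when $d\le5$, even if an oracle supplies the grid. We show next that estimating the hidden dependence gains the sixth dimension, and that no method gains the seventh.

## 4 Proposed Estimator

If $d<6$, append independent uniform coordinates, which does not change $r$. We may thus assume $d\ge6$. Let $\beta=0.505$ if $d=6$ and $\beta=\beta_d$ otherwise. Let $K=5$ if $d\le8$ and $K=6$ otherwise. Set
$$\rho=n^{-\beta},\qquad h=n^{-1/(d+2)},\qquad N_0=h^{-d}=nh^2,\qquad N_*=n^2\rho^2 .$$
We have $6/(d+6)<\beta\le\beta_d<6/(d+5)$ and $\beta\le0.505$. Comparing exponents gives
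$$h^K\le\rho\le h^3,\qquad h^2\le n\rho^2,\qquad N_*^{-4/d}\le\rho,\qquad N_*\ge h\rho^{-d/3}.\tag{1}$$
The last inequality is equivalent to $\beta\le\beta_d$.

Let $J$ be the power of two in $[1/\rho,2/\rho)$, and put $n'=\lfloor n/\log n\rfloor$ and $m=\lfloor n'/J\rfloor$. Split the sample into a spacing fold of size $Jm-1$, folds $0,\dots,K-1$ of size $n'$ each, and a main fold containing the remaining $n_*$ points.

### 4.1 The Partitioned Density

Cut each axis at the order statistics of ranks $m,2m,\dots,(J-1)m$ in the spacing fold. Identify the resulting cells with those of the regular $J$-grid on $[0,1)^d$. Replace every other observation by a uniform point $Y$ of its regular cell. Given the spacing fold, $Y$ has density
$$p(x)=\bar c(x)\prod_ja_j(x_j).$$
Here $\bar c$ records the cell averages of $c$, and the marginal density $a_j$ records $J$ times the $m$-spacings of the $j$th coordinate of $U$. Let $\varphi(t)=t\log t$ and $s_{J,m}=\log J-\sum_{i=m+1}^{Jm}1/i$.

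**Lemma 3.** We have $\mathbb E\int\varphi(a_j)=s_{J,m}$ and $\mathrm{Var}\int\varphi(a_j)\lessapprox\rho^2$. On an event $\mathcal E$ of probability $1-O(n^{-10})$,
$$\alpha:=\max_j\|a_j-1\|_\infty\lessapprox(n\rho)^{-1/2},\qquad\Big|\mathrm{TC}(P)-\int\varphi(p)+\sum_j\int\varphi(a_j)\Big|\lesssim\rho,$$
and the conditional second moment of $\log r(X)-\log\bar c(Y)$ is $\lesssim\rho$.

The proof is in Appendix C. It remains to estimate $\int\varphi(p)$, for which we use the tensor Haar system.

Let $E_t$ average over dyadic intervals of length $2^{-t}$, with $E_{-1}=0$. For a *level* $\lambda\in\{0,\dots,\log_2J\}^d$, put
$$D_\lambda=\bigotimes_j(E_{\lambda_j}-E_{\lambda_j-1}),\qquad M_j=2^{\max(\lambda_j-1,0)},\qquad N_\lambda=\prod_jM_j .$$
Then $D_\lambda$ projects onto $N_\lambda$ Haar functions, one supported on each box $R$ of the regular $M_1\times\cdots\times M_d$ grid. There are $\lessapprox1$ levels. Call $\lambda$ *low* if $N_\lambda\le N_0$ and *high* otherwise. When discussing a single level, we relabel the coordinates so that $M_1\ge\dots\ge M_d$.

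**Lemma 4.** On $\mathcal E$, every high level satisfies $\|D_\lambda p\|_d\lessapprox h$ and
$$\|D_\lambda p\|_q\lessapprox N_\lambda^{-(q+1)/(qd)}+\sqrt\rho,\qquad q=2,\dots,K-1 .$$

The proof is in Appendix D.

### 4.2 Data-Driven Cell Selection

Using all levels with $N_\lambda\le N$ leads to an error bound of order $N^{-3/d}+\sqrt N/n$, whose minimum is $n^{-6/(d+6)}$. To improve on this, we refine only the cells that may hide strong dependence. Darbellay and Vajda (1999) also refine cells according to local dependence. Total positivity adds a guarantee: the masses of the neighbors of a cell bound the dependence inside it at every finer scale.

Let $Q$ be an interior cell of the regular $\ell$-grid. Let $Q_j^\pm$ be the intervals adjacent to $Q_j$, and put $Q_{-j}^\pm=\prod_{i\ne j}Q_i^\pm$. Writing $p(A)=\int_Ap$, define
$$L(Q)=\sum_j\log\frac{p(Q_j^+\times Q_{-j}^+)\,p(Q_j^-\times Q_{-j}^-)}{p(Q_j^+\times Q_{-j}^-)\,p(Q_j^-\times Q_{-j}^+)} .$$
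Let $\hat L(Q)$ be its empirical version from fold $0$, set to zero if a count vanishes.

For each level put $\kappa=N_*/N_\lambda$ and $z=\rho M_1M_2M_3$. Keep Haar functions of that level as follows.

1. If $\kappa\ge1$, keep all of them.
2. If $\kappa<1\le z$, keep none.
3. Otherwise let $\ell$ be the largest power of two not exceeding $1/(\kappa z)$. Select all boundary cells of the regular $\ell$-grid. Also select the $\lceil\kappa\ell^d\rceil$ interior cells with the largest $\hat L$, or all of them if there are fewer. Keep the functions supported in selected cells.

Let $\Pi$ be the orthogonal projection onto the kept functions.

**Proposition 5.** We have $\operatorname{rank}\Pi\lessapprox N_*$. On $\mathcal E$, with conditional probability $1-O(n^{-10})$, we also have $\|p-\Pi p\|_2^2\lessapprox\rho$.

The proof is in Appendix E.

### 4.3 The Total Correlation Estimator

The last step is a Taylor correction of a pilot estimator, with truncated higher-order terms. This technique is due to Birgé and Massart (1995), Kerkyacharian and Picard (1996), and Robins et al. (2008).

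**Algorithm 1.**

1. Let $\hat p_i$ be the histogram of fold $i$ on the $J$-grid. Put $\check p=\sum_{\lambda\text{ low}}D_\lambda\hat p_0$ and $\hat g_i=\hat p_i-\check p$.
2. Clip $\check p$ to $[1/\log n,\log n]$ to obtain $\tilde p$. Write the degree $K-1$ Taylor polynomial of $\varphi$ at $\tilde p(x)$ as $\sum_{k<K}w_k(x)(t-\check p(x))^k$.
3. Compute
$$T_0=\int w_0,\qquad T_1=\frac1{n_*}\sum_{\text{main}}w_1(Y_i)-\int w_1\check p,\qquad T_2=\int w_2\,(2\hat g_1-\Pi\hat g_1)\,\Pi\hat g_2 .$$
4. For $3\le k<K$, compute $T_k=\sum\int w_k\prod_{i=1}^kD_{\lambda_i}\hat g_i$. The sum is over the tuples for which $\bar N_i=\max(N_{\lambda_i},N_0)$ satisfy
$$\prod_i\bar N_i\Big/\max_i\bar N_i\le n^k\rho^2.\tag{2}$$
5. Return $\widehat{\mathrm{TC}}=\sum_{k<K}T_k-d\,s_{J,m}$, clipped to $[-n,n]$.

The estimator depends on the data only through ranks and does not use $B$.

**Theorem 6 (Accuracy of $\widehat{\mathrm{TC}}$).** Uniformly over $P\in\mathcal P_d(B)$,
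$$\mathbb E\Big(\widehat{\mathrm{TC}}-\frac1n\sum_{i=1}^n\log r(X_i)\Big)^2\lesssim\frac1{n\log n}\qquad\text{if }d\le6,$$
$$\mathbb E\big(\widehat{\mathrm{TC}}-\mathrm{TC}(P)\big)^2\lessapprox n^{-2\beta_d}\qquad\text{if }d\ge7.$$
In particular, $\sqrt n\,(\widehat{\mathrm{TC}}-\mathrm{TC}(P))$ converges in distribution to $N(0,\mathrm{Var}\log r(X))$ when $d\le6$.

The proof is in Appendix F.

## 5 Minimax Lower Bound

**Theorem 7 (Optimality of the rate).** For all $d\ge2$ and $B>1$,
$$\inf_{\hat T}\sup_{P\in\mathcal P_d(B)}\mathbb E\big(\hat T-\mathrm{TC}(P)\big)^2\gtrsim\begin{cases}n^{-1},&d\le6,\\ n^{-2\beta_d},&d\ge7.\end{cases}$$
The bound holds even for the subclass of uniformly Lipschitz densities on $[0,1]^d$ with values in $[1/2,2]$.

Appendix G gives the proof, whose construction also explains the exponent. A crease along a hyperplane $\sum_jx_j=\text{const}$ creates strong positive dependence in $M\asymp h^{1-d}$ cells of width $h$. Each such cell can hold a sharper crease of width $h/k$, in a position that the data cannot determine. Along the sharper creases, small oscillations preserve MTP$_2$ and raise the total correlation by about $(h/k)^3$. They are undetectable once $k^{d+6}$ exceeds a large multiple of $M$.

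Both theorems carry over to the other functionals estimated by PSS.

**Corollary 8 (Mutual information and joint entropy).**

(a) Let $I$ be the mutual information between two complementary blocks of coordinates. Its minimax root mean squared error over $\mathcal P_d(B)$ has order $n^{-1/2}$ for $d\le6$. For $d\ge7$ it has order $n^{-\beta_d}$, up to logarithmic factors.

(b) Let $d\le6$, and let $P\in\mathcal P_d(B)$ have density $f$ with marginals $f_j$. If univariate estimators satisfy $\hat H_j=-n^{-1}\sum_i\log f_j(X_{ij})+o_P(n^{-1/2})$, then
$$\sum_j\hat H_j-\widehat{\mathrm{TC}}=-\frac1n\sum_i\log f(X_i)+o_P(n^{-1/2}).$$

(c) For $d\ge7$, the lower bound of Theorem 7 holds for joint entropy on the Lipschitz subclass.

The proof is in Appendix H.

## 6 Discussion

Total positivity justifies the local product form used by PSS without any smoothness. It bounds the total dependence hidden in the cells, and it reveals which cells may contain that dependence. Together these facts give oracle accuracy through dimension six, and the lower bound shows that this range cannot be extended.

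The results have limits. The bound on $r$ excludes Gaussian copulas with nonzero correlation, although MTP$_2$ Gaussian laws restricted to a bounded box are covered, with any increasing transformation of the marginals. Algorithm 1 runs in polynomial time for fixed $d$, but it is designed for asymptotic analysis and we have not tested it numerically. We do not know whether the logarithmic factors for $d\ge7$ are necessary.

## Appendix A. Proof of Lemma 1

For $s\le t$, the increment $\delta_{st}(y)=\psi(t,y)-\psi(s,y)$ is nondecreasing in $y$. The expression defining $\nu_j^Q(I)$ is therefore nonnegative, and it grows when $s,y$ decrease and $t,y'$ increase. Hence finitely many such suprema can be approached simultaneously. For arbitrary $y,y'\in Q_{-j}$ and $s\le t$ in $I$,
$$|\delta_{st}(y)-\delta_{st}(y')|\le\delta_{st}(y\vee y')-\delta_{st}(y\wedge y')\le\nu_j^Q(I).\tag{3}$$

(a) For fixed $y\le y'$, the expression is a nonnegative additive function of $[s,t]$, bounded by $4b$.

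(b) Choose points $s_I\le t_I$ in each grid interval, and evaluate the expression for $\nu_j^Q(Q_j)$ at the resulting corners of $Q$. Move from $y$ to $y'$ one coordinate at a time. This gives one second difference in coordinates $(j,i)$ for each $i\ne j$, with the other coordinates frozen at values that do not depend on $Q_j$ or $Q_i$. Second differences are nonnegative and additive over rectangles, so the sum over $(Q_j,Q_i)$ is at most $4b$. Now sum over the remaining intervals and over $(j,i)$, and let $s_I,t_I$ tend to the ends of $I$.

(c) Fix $a\in Q$ and telescope $\psi(x)-\psi(a)$ along the coordinates. In the $j$th increment, replace the other coordinates by $a_{-j}$. By (3), this costs at most $\nu_j^Q(Q_j)$.

(d) The hypothesis forces $\inf\delta_{st}\le0\le\sup\delta_{st}$. Apply (3). ∎

## Appendix B. Proof of Theorem 2

**Upper bound.** It suffices to treat $\psi=\log c$. By the monotonicity noted in Appendix A, $\sup\delta_{st}-\inf\delta_{st}$ is additive in $[s,t]$. It thus equals $V_j(t)-V_j(s)$ for a nondecreasing function $V_j$ of total increase at most $4\log B$.

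Cut the range of $t\mapsto t+V_j(t)$ into $\ell$ equal parts. The preimages $I$ satisfy $|I|\lesssim1/\ell$ and $\nu_j(I)\lesssim1/\ell$. Every cell then has $P(Q)\lesssim\ell^{-d}$ and $\Gamma(Q)\lesssim1/\ell$.

By Lemma 1(c), $P(\cdot\mid Q)$ has a density in $[e^{-2\Gamma(Q)},e^{2\Gamma(Q)}]$ with respect to some product law. Total correlation is the least divergence from a product law, and $D_{KL}\le\chi^2$. So $\mathrm{TC}(P(\cdot\mid Q))\lesssim\Gamma(Q)^2$, and Lemma 1(b) gives
$$W\lesssim\ell^{-d-1}\sum_Q\Gamma(Q)\lesssim\ell^{-3}.$$

**Lower bound.** Let $s(x)=\sum_jx_j$ and take $f\propto\exp(\epsilon|s(x)-d/2|)$ on $[0,1]^d$. For small fixed $\epsilon$, this law is in $\mathcal P_d(B)$.

Given a grid, put $\eta=\delta/\ell$. The part of the section $\{s=d/2\}$ within $2\eta$ of a cell face has area $O(\delta)$. For small fixed $\delta$, there are therefore $\gtrsim\eta^{1-d}$ disjoint cubes $a+[-2\eta,2\eta]^d$ with $s(a)=d/2$, each inside one cell.

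Let $\|x-a\|_\infty\le\eta/(4d)$, and consider the four points $x\pm\eta e_1\pm\eta e_2$. Their log odds ratio is at least $3\epsilon\eta$ under $f$, and is zero under the density $f_{\mathcal G}$ of $P_{\mathcal G}$. Both densities are bounded above and below by positive constants. Hence $|f-f_{\mathcal G}|\gtrsim\eta$ at one of the four points. Integrating over $x$ gives
$$W\gtrsim\|f-f_{\mathcal G}\|_2^2\gtrsim\eta^{1-d}\eta^{d+2}=\eta^3.\qquad∎$$

## Appendix C. Proof of Lemma 3

The values of $a_j$ are jointly distributed as $G_i/\bar G$, $i\le J$, where the $mG_i$ are independent Gamma$(m)$ variables and $\bar G$ is the average of the $G_i$. Gamma tail bounds give $\alpha\lesssim\sqrt{\log n/m}$ with probability $1-O(n^{-10})$. This is the event $\mathcal E$.

Let $S=\int\varphi(a_j)$. Its mean follows from the identity
$$\mathbb E[D\log D]=-\frac1J\sum_{i=m+1}^{Jm}\frac1i,\qquad D\sim\mathrm{Beta}(m,Jm-m).$$
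For the variance, put $\varphi_0(t)=t\log t-t+1\in[0,(t-1)^2]$. Then $S\bar G=J^{-1}\sum_i\varphi_0(G_i)-\varphi_0(\bar G)$. Since $\bar G$ is independent of $S$ and has mean one,
$$\mathrm{Var}\,S\le\mathrm{Var}(S\bar G)\lesssim\frac1{Jm^2}\lessapprox\frac1{n^2\rho}\le\rho^2 .$$

Next apply Lemma 1(d) to $\log c$, on the product of the full-measure sets where its marginal densities equal one. Let $c^\circ$ be the average of $c$ over the cells of the spacing grid. On $\mathcal E$ every interval $I$ of that grid has length at most $2/J$, so
$$\|c-c^\circ\|_2^2\lesssim\sum_j\sum_I|I|\,\nu_j(I)^2\lesssim\rho .$$
Since $c^\circ(U)=\bar c(Y)$, this gives the second-moment claim. Finally,
$$\mathrm{TC}(P)-\int\varphi(p)+\sum_j\int\varphi(a_j)=\int c\log\frac c{c^\circ}\in\big[0,\,B\|c-c^\circ\|_2^2\big].\qquad∎$$

## Appendix D. Proof of Lemma 4

Here and in Appendix E, $\psi=\log\bar c$. It is supermodular and bounded by $\log B$. Lemma 1(d) applies, with $\pi$ having density $\prod_{i\ne j}a_i$.

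**Coefficients of $\bar c$.** On a box $R$ of level $\lambda$, the function $|D_\lambda\bar c|$ is a constant $\theta_R$, namely the absolute value of a signed average of $\bar c$ over $R$. If $M_j\ge2$, the signs are opposite on the two halves of $R_j$. Hence $\theta_R\lesssim\nu_j(R_j)$ in that case.

Let $\gamma_{ij}(R)$ be the supremum of the second differences of $\psi$ within $R_i\times R_j$, averaged over the other coordinates in $R$. If $M_i,M_j\ge2$, the identity
$$e^{u+v+w}-e^u-e^v+1=(e^u-1)(e^v-1)+e^{u+v}(e^w-1)$$
gives
$$\theta_R\lesssim\omega_{ij}(R):=\gamma_{ij}(R)+\nu_i(R_i)\nu_j(R_j).\tag{4}$$
For any box $Q$ and fixed intervals $R_j\subset Q_j$, $j\ge3$, additivity gives
$$\sum_{R_1\subset Q_1,\ R_2\subset Q_2}\omega_{12}(R)\le\Gamma(Q)+\nu_1(Q_1)\nu_2(Q_2)\lesssim1.\tag{5}$$

A high level has $M_2\ge2$, because $N_0>J$. For an integer $2\le q\le d-1$, bound $\theta_R^q$ by a constant times $\omega_{12}(R)\prod_j\nu_j(R_j)$, where the product is over those $3\le j\le q+1$ with $M_j\ge2$. Summing with (5) and Lemma 1(a) yields
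$$\|D_\lambda\bar c\|_q^q\lesssim(M_1\cdots M_{q+1})^{-1}\le N_\lambda^{-(q+1)/d}.\tag{6}$$
As $\theta_R\le B$, the case $q=d-1$ also gives $\|D_\lambda\bar c\|_d^d\lesssim1/N_\lambda\le h^d$.

**Effect of the spacings.** Put $\zeta=p-\bar c$. Then $\|D_\lambda\zeta\|_\infty\lesssim\alpha\lessapprox h$. It remains to show that at high levels
$$\|D_\lambda\zeta\|_{K-1}\lessapprox\sqrt\rho.\tag{7}$$
For $d\ge7$ this follows from $\alpha\lessapprox(n\rho)^{-1/2}\le\sqrt\rho$.

For $d=6$, write $\zeta=\sum_j\bar c\,(a_j-1)+O(\alpha^2)$, where $\alpha\lessapprox n^{-0.2475}$. Given $j$, some $i\ne j$ has $M_i\ge(N_0/J)^{1/5}\gtrsim n^{0.049}$. Since $a_j$ does not depend on $x_i$, we have $|D_\lambda(\bar c\,(a_j-1))|\lesssim\alpha\,\nu_i(R_i)$ on $R$. The $L^4$ norm of this function is therefore
$$\lesssim\alpha M_i^{-1/4}\lessapprox n^{-0.25975}\le\sqrt\rho.$$
The $O(\alpha^2)$ term is smaller still. ∎

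## Appendix E. Proof of Proposition 5

All low levels are kept, since $N_0\le N_*$. By (7), it suffices to show two things at each level: that $\lesssim N_*$ functions are kept, and that the discarded part of $D_\lambda\bar c$ has squared norm $\lessapprox\rho$.

Both are clear in case 1. In case 2, (6) bounds the squared norm by a constant times $\rho/z\le\rho$. We turn to case 3, where $\kappa,z<1$.

**Size of the grid.** We have $N_\lambda\le(z/\rho)^{d/3}$ and $N_\lambda\le M_d(z/\rho)^{(d-1)/3}$. Combining these with $\ell\le N_\lambda/(N_*z)$ and (1) gives
$$\ell h\le z^{d/3-1}\le z,\qquad \ell\le M_d\,z^{(d-4)/3}\rho^{1/3}/h\le M_d.\tag{8}$$
So each box $R$ lies in a single cell of the $\ell$-grid. Also $1/\ell\le2\kappa z$. The selected fraction of cells is thus at most $2d/\ell+\kappa+\ell^{-d}\lesssim\kappa$, which proves the count.

If $\ell\le2$, nothing is discarded. We therefore assume $\ell\ge4$, so that every $M_j\ge4$.

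**Dependence in unselected cells.** Let $3Q$ be the union of an interior cell $Q$ and its neighbors. For $s\in Q_j^-$, $t\in Q_j^+$, $y\in Q_{-j}^-$ and $y'\in Q_{-j}^+$, the factors $a_i$ cancel in the odds ratio, and
$$\nu_j^Q(Q_j)\le\log\frac{p(t,y')\,p(s,y)}{p(t,y)\,p(s,y')}\le\nu_j^{3Q}\big((3Q)_j\big).$$
Exponentiate, clear the denominator, and integrate over $s,t,y,y'$. This gives $\Gamma(Q)\le L(Q)\le\Gamma(3Q)$. The boxes $3Q$ form $3^d$ families, each contained in an $\ell$-grid. Hence $\sum_QL(Q)\lesssim\ell^{d-2}$ by Lemma 1(b).

Since $\ell^d\le N_0$, Bernstein's inequality gives $|\hat L-L|\lessapprox\sqrt{\ell^d/n}$ for all cells and levels, with probability $1-O(n^{-10})$. The value of $\hat L$ at an unselected cell is at most its average over the selected interior cells. Every unselected cell therefore satisfies
$$\ell\,\Gamma(Q)\lessapprox\frac1{\kappa\ell}+(\ell h)^{(d+2)/2}\le3z.\tag{9}$$

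**The discarded coefficients.** For $R\subset Q$ we have $\gamma_{34}(R)\le\nu_3^Q(R_3)$. Applying (4) to the pairs $(1,2)$ and $(3,4)$,
$$\theta_R^2\lesssim\omega_{12}(R)\,\nu_3^Q(R_3)+\omega_{12}(R)\,\nu_3(R_3)\nu_4(R_4).$$
By (5) and (1), the second term contributes $\lesssim(M_1M_2M_3M_4)^{-1}\le N_*^{-4/d}\le\rho$ to the squared norm.

For the first term, sum inside each unselected $Q$ over $(R_1,R_2)$ using (5), then over $R_3$ using Lemma 1(a), and then over the other intervals. The contribution is at most a constant times
$$\frac1{N_\lambda}\prod_{j\ge4}\frac{M_j}\ell\ \sum_{Q\text{ unselected}}\big(\Gamma(Q)+\nu_1(Q_1)\nu_2(Q_2)\big)\,\Gamma(Q).$$
By Lemma 1(a,b) and (9), this is
$$\lessapprox\frac{\ell^{3-d}\cdot\ell^{d-2}\cdot z/\ell}{M_1M_2M_3}=\rho.\qquad∎$$

## Appendix F. Proof of Theorem 6

Put $g=p-\check p$. By Bernstein's inequality, $\|D_\lambda g\|_\infty\lessapprox\sqrt{N_0/n}=h$ at all low levels, with probability $1-O(n^{-10})$. At high levels, $D_\lambda g=D_\lambda p$.

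Condition on the spacing fold and fold $0$. Assume that this bound, the event $\mathcal E$, and the conclusion of Proposition 5 all hold. Then $\|D_\lambda g\|_d\lessapprox h$ at every level, so $\|g\|_d\lessapprox h$. Also $\|g\|_\infty\lessapprox1$, since each $D_\lambda$ is a contraction on $L^\infty$. The functions $\hat g_1,\dots,\hat g_{K-1}$ are independent with mean $g$.

**Taylor remainder.** Clipping gives $|p-\tilde p|\le|g|$ and $|\check p-\tilde p|\le|g|$. The derivatives of $\varphi$ up to order $K$ are $\lessapprox1$ on the clipping interval. Hence $|w_k|\lessapprox1$ and $|w_1-1-\log p|\lessapprox|g|$. As $K\le d$,
$$\Big|\int\varphi(p)-\sum_{k<K}\int w_kg^k\Big|\lessapprox\|g\|_K^K\lessapprox h^K\le\rho .$$

**Quadratic term.** We have $\int w_2g^2-\mathbb ET_2=\int w_2(g-\Pi g)^2$. Since $g-\Pi g=p-\Pi p$, this is $\lessapprox\rho$ in absolute value.

Write $T_2=\langle\hat g_1,A\hat g_2\rangle$ with $A=(2I-\Pi)w_2\Pi$. This operator has norm $\lessapprox1$ and rank $\lessapprox N_*$. The covariance operator of $\hat g_i$ has norm at most $\|p\|_\infty/n'$. Therefore
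$$\mathrm{Var}\,T_2\lessapprox\frac{\|g\|_2^2}n+\frac{N_*}{n^2}\lessapprox\rho^2 .$$

**Variance of the higher terms.** Fix a tuple, ordered so that $\bar N_1\ge\dots\ge\bar N_k$, and put $\epsilon_i=D_{\lambda_i}(\hat p_i-p)$. The variance of its summand is
$$\sum_{S\ne\emptyset}\mathbb E\Big(\int G_S\prod_{i\in S}\epsilon_i\Big)^2,\qquad G_S=w_k\prod_{i\notin S}D_{\lambda_i}g .$$
Since $2(K-2)\le d$, Hölder's inequality gives $\|G_S\|_2\lessapprox h^{k-|S|}$.

The kernel $\mathcal K_\lambda$ of $D_\lambda$ is symmetric and idempotent, with $|\mathcal K_\lambda|\le N_\lambda$ and $\int|\mathcal K_\lambda(x,x')|\,dx'=1$. Let $i_0=\min S$. Bounding the centered second moment by the uncentered one gives
$$\mathbb E\Big(\int G_S\prod_{i\in S}\epsilon_i\Big)^2\le\Big(\frac{\|p\|_\infty}{n'}\Big)^{|S|}\iint G_S(x)G_S(x')\prod_{i\in S}\mathcal K_{\lambda_i}(x,x')\,dx\,dx'\lessapprox\frac{\|G_S\|_2^2}n\prod_{i\in S\setminus\{i_0\}}\frac{\bar N_i}n .$$
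Because $h^2\le\bar N_i/n$ for every $i$, this is $\lessapprox n^{-1}\prod_{i\ge2}(\bar N_i/n)$, which is at most $\rho^2$ under (2). There are $\lessapprox1$ tuples, so $\mathrm{Var}\,T_k\lessapprox\rho^2$.

**Bias of the higher terms.** Consider an ordered tuple that violates (2) and has $q$ high levels. Since $N_0/n=h^2\le\min(1,n\rho^2)$, we must have $q\ge2$ and $\prod_{i=2}^q\bar N_i>n^q\rho^2$. Put $b_i=\bar N_i^{-(q+1)/(qd)}$ and $b_*=\prod_{i=2}^qb_i$. We claim that
$$h^{k-q}\,b_*^{q/(q-1)}\le h^{k-q}(n^q\rho^2)^{-\frac{q+1}{(q-1)d}}\le\rho.\tag{10}$$
Only the second inequality needs checking.

- For $q=3,4,5$, it suffices that $\beta\le q(q+1)/((q-1)d+2q+2)$. The right side is at least $6/(d+4)>\beta$.
- For $q=2$, we have $k-q\ge1$. It then suffices that $\beta\le(7d+12)/((d+2)(d+6))$, which holds because $\beta\le\beta_d$.

By Hölder's inequality and Lemma 4, the omitted term is $\lessapprox h^{k-q}\prod_{i\le q}(b_i+\sqrt\rho)$ in absolute value. Expand this product. The term with no factor $\sqrt\rho$ is at most $\rho$ by (10), since $b_1\le b_*^{1/(q-1)}$. A term with one such factor is at most $\sqrt\rho\,h^{k-q}b_*\le\rho$, since $q/(q-1)\le2$. Every other term contains the factor $\rho$. Thus $|\mathbb ET_k-\int w_kg^k|\lessapprox\rho$.

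**Linear term.** The error $T_1-\int w_1g$ is the centered average of $w_1(Y)$ over the main fold. By Lemma 3, $w_1(Y)-1-\log r(X)$ has $L^2$ norm $\lessapprox h+\alpha+\sqrt\rho\lessapprox h$. Replacing $w_1(Y)$ by $\log r(X)$ in the centered average therefore costs $\lessapprox h/\sqrt n\le\rho$ in $L^2$.

**Conclusion.** The final clipping cannot increase the distance to a number in $[-\log B,\log B]$, and it makes the exceptional events negligible. Combining the bounds above with Lemma 3 gives
$$\mathbb E\Big(\widehat{\mathrm{TC}}-\frac1{n_*}\sum_{\text{main}}\log r(X_i)\Big)^2\lessapprox\rho^2 .$$
The main-fold and full-sample averages differ in mean square by
$$(1/n_*-1/n)\,\mathrm{Var}\log r(X)\lesssim\frac1{n\log n}.$$
Finally, $\rho^2=n^{-1.01}$ for $d=6$, while $\rho^2=n^{-2\beta_d}\ge1/n$ for $d\ge7$. ∎

## Appendix G. Proof of Theorem 7

For the bound $1/n$, use the MTP$_2$ densities $1+t(2x_1-1)(2x_2-1)$. Their total correlation has positive derivative at a small fixed $t_0>0$. Le Cam's two-point method applies to $t_0$ and $t_0+n^{-1/2}$.

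Now let $d\ge7$. The notation below is local to this appendix.

**Construction.** Let $1/h=\lceil n^{1/(d+2)}\rceil$, $s(x)=\sum_jx_j$ and $\Psi(t)=\sqrt{1+t^2}$. Consider the cubes $Q=h(a+[0,1]^d)\subset[0,1]^d$ with $a\in\mathbb Z^d$ and $s(a)=1/h$. There are $M\asymp h^{1-d}$ of them. On $Q$, use the coordinates $y_Q=x/h-a$.

Let $k$ be the least multiple of $4$ above $C_0M^{1/(d+6)}$, where $C_0$ is a large constant. Let $\mathcal T$ be the set of integers within $k/8$ of $dk/2$. For $\tau\in\mathcal T$, the layer
$$Z_\tau=\{z\in\{k/4,\dots,3k/4-1\}^d:\ s(z)=\tau\}$$
has $\asymp k^{d-1}$ elements.

Fix a nonnegative $\chi\in C_c^\infty((0,1)^d)$ equal to one on $[1/4,3/4]^d$. Fix a nonzero $b\in C_c^\infty((0,1)^d)$ that integrates to zero in each coordinate. For $\xi_z\in\{0,\pm1\}$, put
$$u_\tau(y)=\frac{\chi(y)\,\Psi(ks(y)-\tau)}k,\qquad v_{\tau,\xi}(y)=\frac1k\sum_{z\in Z_\tau}\xi_z\,b(ky-z),$$
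$$F=\frac{s^2}2+h\Psi\Big(\frac{s-1}h\Big)+\delta h\sum_Q\big(u_{\tau_Q}+\delta v_{\tau_Q,\xi_Q}\big)(y_Q),\qquad f=1+\epsilon F .$$

**Total positivity.** Both $F$ and $\nabla F$ are uniformly bounded. For $i\ne j$,
$$\partial_{ij}u_\tau\ge-C+k\chi\,\Psi''(ks-\tau).$$
On the support of $v_{\tau,\xi}$ we have $\chi=1$ and $ks-\tau\in[0,d]$, while $|\partial_{ij}v_{\tau,\xi}|\le Ck$. So for small $\delta$, $\partial_{ij}(u_\tau+\delta v_{\tau,\xi})\ge-C$ everywhere.

On each $Q$, the second term of $F$ has mixed derivatives $\gtrsim1/h$. Decreasing $\delta$ if necessary, we obtain $\partial_{ij}F\ge1$ on the whole cube. For small $\epsilon$ it follows that
$$f\,\partial_{ij}f-\partial_if\,\partial_jf\ge\epsilon/2-C\epsilon^2\ge0,$$
so $f$ is MTP$_2$. Decreasing $\epsilon$ again, we have $1/2\le f\le2$, and $f/\int f$ lies in the stated subclass of $\mathcal P_d(B)$.

**Separation of two priors.** Under both priors, the $\tau_Q$ are independent and uniform on $\mathcal T$. Under prior $0$ all $\xi_{Q,z}$ vanish. Under prior $1$ they are independent random signs. With $Z=\int f$ and marginals $f_j$,
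$$\mathrm{TC}(f/Z)=\frac1Z\Big(\int\varphi(f)-\sum_j\int\varphi(f_j)\Big)+(d-1)\log Z .$$
The signs change neither $Z$ nor any $f_j$. By their symmetry and the strong convexity of $\varphi$ on $[1/2,2]$, the prior means of $\mathrm{TC}$ differ by
$$\Delta\gtrsim Mk^{d-1}(h/k)^{d+2}\asymp(h/k)^3\asymp n^{-\beta_d}.$$

Changing the parameters of one cube changes $f$ by $O(h^{d+1})$ in $L^1$, and changes $\mathrm{TC}$ by at most the same order. By the Efron–Stein inequality, both prior variances are $\lesssim Mh^{2d+2}\lesssim1/n=o(\Delta^2)$.

**Closeness of the mixtures.** Suppose we observe a Poisson process of intensity $4nf$. With probability tending to one, it supplies $n$ independent draws from $f/Z$. Under either prior, its restrictions to the cubes $Q$ and to their common complement are independent. The law on the complement is the same under both priors.

Fix one cube. Let $\mu_\tau$ be the intensity there when $\xi=0$, and write the general intensity as $\mu_\tau+\sum_{z\in Z_\tau}\xi_zW_z$. The $W_z$ have disjoint supports, also across layers. Let $\mu_*$ be the geometric mean of the $\mu_\tau$, and put
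$$A_\tau=\mu_\tau-\mu_*,\qquad\langle u,v\rangle=\int_Q\frac{uv}{\mu_*}.$$
We have $|A_\tau|\lesssim nh$, $|W_z|\lesssim nh/k$ and $nh^{d+2}\le1$. Hence
$$|\langle A_\tau,A_{\tau'}\rangle|\lesssim1,\qquad|\langle A_\tau,W_z\rangle|\lesssim k^{-d-1},\qquad\langle W_z,W_z\rangle\lesssim k^{-d-2}.$$

Take likelihood ratios with respect to the process of intensity $\mu_*$. They satisfy $\mathbb E_*L_\mu L_{\mu'}=\exp\langle\mu-\mu_*,\mu'-\mu_*\rangle$. Let $\bar L_0,\bar L_1$ be the ratios of the two mixtures. By the inequality of arithmetic and geometric means,
$$\bar L_0\ge\exp\Big(-\int_Q(\operatorname{avg}_\tau\mu_\tau-\mu_*)\Big)\gtrsim1.$$
The last step holds because the $\mu_\tau$ agree up to a relative error $O(h)$, so the integrand is $O(nh^2)$.

Put $V_\tau=\mathbb E_\xi L_{\mu_\tau+\sum\xi_zW_z}-L_{\mu_\tau}$, so that $\bar L_1-\bar L_0=\operatorname{avg}_\tau V_\tau$. Also put
$$\pi_{\tau\tau'}=\prod_{z\in Z_\tau}\cosh\langle A_{\tau'},W_z\rangle=1+O(k^{-d-3}).$$
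For $\tau\ne\tau'$,
$$\mathbb E_*V_\tau V_{\tau'}=e^{\langle A_\tau,A_{\tau'}\rangle}(\pi_{\tau\tau'}-1)(\pi_{\tau'\tau}-1)\lesssim k^{-2d-6}.$$
On the diagonal, with $a_z=\langle A_\tau,W_z\rangle$ and $t_z=\langle W_z,W_z\rangle$,
$$\mathbb E_*V_\tau^2=e^{\langle A_\tau,A_\tau\rangle}\Big[\pi_{\tau\tau}^2\Big(\prod_{z\in Z_\tau}(\cosh t_z+\tanh^2a_z\,\sinh t_z)-1\Big)+(\pi_{\tau\tau}-1)^2\Big]\lesssim k^{-d-5}.$$
Since $|\mathcal T|\asymp k$, the $\chi^2$ divergence in one cube is
$$\mathbb E_*\frac{(\bar L_1-\bar L_0)^2}{\bar L_0}\le Ck^{-d-6},$$
with $C$ independent of $C_0$. Over all cubes it is at most $(1+Ck^{-d-6})^M-1$, which is at most $1$ for large $C_0$. The two mixtures are then within $1/2$ in total variation.

**Conclusion.** Suppose an estimator had worst-case mean squared error below a sufficiently small multiple of $\Delta^2$. Threshold it midway between the prior means. By Chebyshev's inequality, the two error probabilities of this test would sum to less than $1/2$ for large $n$. This contradicts the total variation bound. ∎

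## Appendix H. Proof of Corollary 8

By the four functions theorem, the law of each block satisfies the conditions defining $\mathcal P_d(B)$ in its own dimension. The mutual information equals the total correlation of the whole vector minus those of the two blocks. Theorem 6 therefore gives the upper bound in (a). It also gives (b), since $\log f=\sum_j\log f_j+\log r$.

In Appendix G, the signs leave every proper marginal of $f$ unchanged. The separation and variance bounds thus hold for $I$ and for the joint entropy as well. This proves (c) and the lower bound in (a) for $d\ge7$. For $d\le6$, use the two-point family of Appendix G with one coordinate from each block. ∎
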